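# Lorentzian and Semicircular Spectral Lines of Random Geometric Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Plane waves diagonalize the adjacency matrix of a geometric graph on a grid. We determine how such a wave decomposes over the eigenvectors of a random geometric graph (RGG) with $n$ uniform nodes on the torus $\mathbb T^d$, $d\ge2$, and average degree $a_n$. The wavelength is proportional to the connection radius, and the rescaled wave vector is generic. For every $\ell_p$-metric and $1\ll a_n\ll n^{1/(d+1)}$, the centered spectral measure of the wave converges to an explicit Lorentzian (Cauchy) law. The matrix is not normalized, and the limiting width does not depend on the degree. If also $a_n\ge n^\varepsilon$, the mean power spectrum of the evolved wave obeys a linear Boltzmann equation in the limit. For the Euclidean metric and $d\ge5$, the Lorentzian persists for $a_n\ll n^{2/(d+2)}$. This is sharp: if $n^{2/(d+2)}\ll a_n\le n^{1-\varepsilon}$ and the level surface of the wave is a single sphere, the width diverges and the line is a semicircle. For $d=3,4$, we obtain this transition for most wave vectors, up to factors $n^{\varepsilon}$ in the degree.

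## I. Introduction

Random geometric graphs (RGGs) are the standard model of networks whose links are determined by proximity [1], [2]. Their spectra govern the propagation of epidemics, random walks and waves on such networks.

We place $n$ independent uniform nodes $x_1,\dots,x_n$ on $\mathbb T^d=\mathbb R^d/\mathbb Z^d$ and join two distinct nodes when their $\ell_p$-distance, $p\in[1,\infty]$, is at most $r_n\to0$. The adjacency matrix is denoted by $A$. The average degree is asymptotic to
$$a_n=\theta nr_n^d,$$
where $\theta$ is the volume of the unit $\ell_p$-ball $B$. We assume $a_n\to\infty$, as in the connectivity regime $a_n=\Omega(\log n)$.

Hamidouche, Cottatellucci and Avrachenkov [3] propose to approximate the unnormalized spectrum of $A$ by that of the deterministic geometric graph (DGG), whose nodes form a grid. They compute the latter by the discrete Fourier transform, so each DGG eigenvalue belongs to a plane wave. On the RGG, this wave is spread over many eigenvalues, and we call the resulting distribution its *spectral line*. We ask for the position, width and shape of this line.

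Several works treat other features of the spectrum. For a fixed radius, the leading eigenvalues are described by an integral operator [4], [5]. For a fixed average degree, the empirical spectral distribution converges [5]. The transition matrices of the RGG and the DGG are compared in [6]. The low Laplacian eigenvalues, which correspond to wavelengths much larger than $r_n$, are studied in [7], [8], and the localization of eigenvectors is examined numerically in [9]. To our knowledge, no limit law for a spectral line of an RGG has been proved.

The closest ideas come from physics. Lorentzian and semicircular profiles go back to Wigner [10]. Plane waves on Euclidean random matrices have been studied by formal expansions and self-consistent equations [11], [12]. Exponential decay and Boltzmann limits are known for weak random perturbations of a deterministic operator [13]–[15]. From Black, Drogin and Hernández [16], who treat the Anderson model with Gaussian noise, we take the strategy of closing a self-consistent equation with $\ell^p\to\ell^q$ resolvent bounds. Here the nodes themselves are random and the kernel is discontinuous. We also allow degrees so large that a wave winds around the torus many times before it scatters, and then the arithmetic of the frequency lattice matters.

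Our results concern $d\ge2$ and generic waves of wavelength proportional to $r_n$. The second moment of the line suggests a width of order $\sqrt{a_n}$. First, we show that for $1\ll a_n\ll n^{1/(d+1)}$ the line is instead a Lorentzian of constant width. Then, for degrees in this range that are at least a power of $n$, we find where the scattered wave goes on average. Finally, for the Euclidean metric, $d\ge3$, and a level surface consisting of one sphere, we locate a transition to a semicircle at degree $n^{2/(d+2)}$. It is sharp for $d\ge5$. For $d=3,4$, it holds for most waves and up to factors $n^\varepsilon$.

Section II states the results, Section III evaluates an example, and Section IV concludes. The proofs are in the appendices and do not use the estimates of [3].

## II. Spectral Analysis of Plane Waves on RGGs

We fix $d\ge2$ and $p$, and write $r=r_n$, $a=a_n$, $e_k(x)=e^{2\pi ik\cdot x}$ and $h(x)=\mathbf 1\{\|x\|_p\le r\}$. Let
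$$\varphi(\xi)=\frac1\theta\int_Be^{2\pi i\xi\cdot y}\,dy,\qquad \alpha_k=n\hat h(k)=a\varphi(rk),\quad k\in\mathbb Z^d .$$
The function $\varphi$ is real, even and analytic, and it vanishes at infinity. Parseval's identity gives $\sum_k\alpha_k^2=na$.

For bounded $rk$, the DGG eigenvalue of $e_k$ is a Riemann sum equal to $\alpha_k+O(a^{1-1/d})$. We measure positions from $\alpha_k$, which is free of this rounding error.

**Definition 1.** Let $u_k=n^{-1/2}(e_k(x_i))_{i\le n}$. Let $\mu_i$ be the eigenvalues of $A$, with orthonormal eigenvectors $v_i$. The *spectral line* of $m\in\mathbb Z^d$ is the probability measure
$$\sigma_n=\sum_{i=1}^n|\langle v_i,u_m\rangle|^2\,\delta_{\mu_i-\alpha_m}.$$

Conditioning on one node shows that $\mathbb E\int x^2d\sigma_n=\mathbb E\|(A-\alpha_m)u_m\|^2\sim a$.

**Definition 2.** A vector $\xi\in\mathbb R^d$ is *regular* if $E=\varphi(\xi)$ is nonzero and $\nabla\varphi$ does not vanish on the level surface $\Sigma=\{\varphi=E\}$. In that case, let $\varsigma$ be the surface measure on $\Sigma$ divided by $|\nabla\varphi|$, and set
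$$\Gamma=\pi\theta E^2\varsigma(\Sigma),\qquad \Delta=\theta\lim_{t\downarrow0}\int_{|\varphi-E|>t}\frac{\varphi(\eta)^2}{E-\varphi(\eta)}\,d\eta .$$

Almost every $\xi$ is regular, by Sard's theorem and analyticity. **Throughout, $m=m_n$ satisfies $rm\to\xi$ with $\xi$ regular.**

An event is *overwhelming* if its complement has probability $O(n^{-q})$ for every $q$. We write $X\prec Y$ if $|X|\le n^\gamma Y$ is overwhelming for every $\gamma>0$, uniformly in all indices. The variables to which we apply this notation are bounded by powers of $n$, so these bounds pass to moments.

Fix a large constant $K$, such that in particular $|\varphi|<|E|/2$ outside $[-K,K]^d$. Define
$$\Omega=\{k\in\mathbb Z^d:r\|k\|_\infty\le K\},\qquad \Lambda_s=\{k\in\Omega:|\alpha_k-\alpha_m|\le s\}.$$
The additive energy $\mathcal E(\Lambda)$ is the number of solutions of $k_1+k_2=k_3+k_4$ in $\Lambda$.

**Definition 3.** A sequence $w\in[1,\sqrt a]$ is a *good scale* if, with $M=w^2n/a^2$ and some fixed $\delta>0$,
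$$|\Lambda_s|\prec \frac{swn}{a^2}\quad(s\ge w),\qquad \mathcal E(\Lambda_{wn^\delta})\le n^{-\delta}M^3. \tag{1}$$

In Lemmas 1–4, we assume that $n^\varepsilon\le a\le n^{1-\varepsilon}$ for a fixed $\varepsilon>0$.

**Lemma 1.** (a) If $ar\to0$, then $|\Lambda_s|\le Csn/a^2$ for $s\ge1$, and $w=1$ is good.

(b) If $p=2$ and $d\ge3$, then $|\Lambda_s|\prec(s+ar^2)n/a^2$, and every $w\ge1$ with $w^2=n^{o(1)}(1+ar^2)$ is good.

*Proof.* See Appendix A.

Next, we compare $A$ with its Fourier approximation. Let $U$ have columns $u_k$, $k\in\Omega$, and let $\Pi$ be the orthogonal projection onto its range. Put $D=\operatorname{diag}(\alpha_k)_{k\in\Omega}$ and $W=U^*U-I$. Let $P_s$ be the coordinate projection onto $\Lambda_s$.

**Lemma 2.** The following hold for every sufficiently large $K$.

(a) $\|P_sWP_s\|\prec(|\Lambda_s|/n)^{1/2}$. Overwhelmingly, $\frac12\|g\|_2^2\le\frac1n\sum_i|g(x_i)|^2\le2\|g\|_2^2$ for all $g$ with frequencies in $\Omega+\Omega$.

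(b) The matrices $N=AU-UD$ and $Q=U^*AU-D-DW-WD$ satisfy $\|N\|\prec\sqrt a$ and $\|Q\|\prec1$.

(c) Overwhelmingly, all degrees are at most $2a$ and $\|(I-\Pi)A(I-\Pi)\|\le|E|a/2$.

*Proof.* See Appendix B.

Let $w$ be good, fix $\zeta$ with $\operatorname{Im}\zeta>0$, and put $z=\alpha_m+w\zeta$ and $R=(z-A)^{-1}$. We call a random vector $f$ *admissible* if
$$\|f\|^2\prec aw,\qquad\|f\|_4^4\prec aw^2,\qquad\|P_sU^*f\|^2\prec sw\quad(s\ge w).$$

**Lemma 3.** Let $c=\min(\delta/6,\varepsilon/2)$. Every admissible $f$ satisfies
$$\|Rf\|\prec1,\qquad\langle f,Rf\rangle\prec w,\qquad\|Rf\|_4^4\prec n^{-2c}w^2/a^2 .$$
Lemmas 2 and 3 remain true if the node $x_1$ is deleted and all normalizations are kept.

*Proof.* See Appendix C.

The last bound makes the resolvent concentrate. This leads to a closed equation involving
$$S(\omega)=\frac1n\sum_{k\in\mathbb Z^d}\frac{\alpha_k^2}{\omega-\alpha_k}.$$

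**Lemma 4.** The number $\omega=\mathbb E(1/R_{11})$ satisfies $\operatorname{Im}\omega\ge\operatorname{Im}z$ and $\omega-\alpha_m\prec w$. Moreover,
$$\omega+S(\omega)-z\prec n^{-c}w,\qquad\langle u_m,Ru_m\rangle-\frac1{\omega-\alpha_m}\prec\frac{n^{-c}}w .$$

*Proof.* See Appendix D.

We can now state the main theorem. Convergence of measures is in Lévy distance, in probability.

**Theorem 1.** Let $d\ge2$, $p\in[1,\infty]$, and $rm\to\xi$ with $\xi$ regular. If $a\to\infty$ and $a=o(n^{1/(d+1)})$, then
$$\sigma_n\longrightarrow\frac1\pi\,\frac{\Gamma\,dx}{(x-\Delta)^2+\Gamma^2}. \tag{2}$$

*Proof.* See Appendix E.

The limit has no atoms, so $\max_i|\langle v_i,u_m\rangle|\to0$ in probability. Thus the grid eigenvector is asymptotically orthogonal to every eigenvector of the RGG. Also, $|\langle u_m,e^{-itA}u_m\rangle|^2\to e^{-2\Gamma t}$ for every $t\ge0$. The next theorem locates the missing mass.

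**Theorem 2.** In the setting of Theorem 1, assume also that $a\ge n^\varepsilon$ for some $\varepsilon>0$. Let $\bar\varsigma=\varsigma/\varsigma(\Sigma)$. For every $t\ge0$ and $\Theta\in C_c(\mathbb R^d)$,
$$\mathbb E\sum_k\Theta(rk)\,|\langle u_k,e^{-itA}u_m\rangle|^2\to e^{-2\Gamma t}\Theta(\xi)+(1-e^{-2\Gamma t})\,\bar\varsigma(\Theta).$$

*Proof.* See Appendix F.

The limiting measure solves the linear Boltzmann equation $\partial_tF=2\Gamma(\bar\varsigma-F)$ with $F_0=\delta_\xi$.

For the Euclidean metric, $\alpha_k$ depends only on the integer $|k|^2$. Consecutive values near $\alpha_m$ are at distance of order $ar^2$, which is comparable to $\Gamma$ when $a\asymp n^{2/(d+2)}$. Let $\rho_m$ be the number of $k\in\mathbb Z^d$ with $|k|=|m|$.

**Theorem 3.** Let $p=2$, $d\ge5$, $\varepsilon>0$, and $rm\to\xi$ with $\xi$ regular.

(a) If $1\ll a\ll n^{2/(d+2)}$, then (2) holds.

(b) If $n^{2/(d+2)}\ll a\le n^{1-\varepsilon}$ and $\Sigma$ is a single sphere, then $w=|\alpha_m|(\rho_m/n)^{1/2}$ tends to infinity. The image of $\sigma_n$ under $x\mapsto x/w$ converges to the semicircle law on $[-2,2]$.

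For $d=3,4$, part (a) holds when $1\ll a\le n^{2/(d+2)-\varepsilon}$ and part (b) when $n^{2/(d+2)+\varepsilon}\le a\le n^{1-\varepsilon}$, provided that $m$ avoids a set of $O(r^{-d}/\log n)$ wave vectors.

*Proof.* See Appendix G.

The surface $\Sigma$ is a single sphere for all sufficiently small $\xi\ne0$.

## III. Numerical Results

We evaluate the width exactly in one case; no simulation is involved. Take $d=3$, $p=2$ and wavelength $2r$, that is, $|\xi|=1/2$. With $x=2\pi|\xi|$, we have $\varphi=3(\sin x-x\cos x)/x^3$. Hence $E=3/\pi^2$, the surface $\Sigma$ is one sphere of area $\pi$, and $|\nabla\varphi|=18/\pi^2$ on it. Therefore
$$\Gamma=\pi\cdot\frac{4\pi}3\cdot\frac9{\pi^4}\cdot\frac{\pi^3}{18}=\frac{2\pi}3\approx2.09 .$$
For all degrees $1\ll a\ll n^{1/4}$, asymptotically half of the mass of this wave lies on eigenvalues in an interval of length $4\pi/3$.

## IV. Conclusion

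For $d\ge2$ and $1\ll a_n\ll n^{1/(d+1)}$, a generic grid mode of wavelength proportional to $r_n$ becomes a Lorentzian resonance of constant width on the RGG. Under the hypotheses of Theorem 3, the Euclidean line turns into a semicircle at degree $n^{2/(d+2)}$.

We have not treated $d=1$, where the energy bound in (1) fails, or wavelengths of a different order than $r_n$. We also do not know the largest degree for which (2) holds when $d=2$ or $p\ne2$.

## Appendix A: Proof of Lemma 1

Fix a small closed interval $\mathcal I$ around $E$ that contains neither $0$ nor a critical value of $\varphi$. Note that $|\Omega|\asymp r^{-d}\asymp n/a$. The counting bounds are therefore trivial when $s/a$ exceeds a positive constant, and we may assume that $s/a$ is small.

**(a)** Put $\tau=s/a\ge r$. The cubes of side $r$ centered at $rk$, $k\in\Lambda_s$, lie in the layer $\mathcal S=\{|\varphi-\varphi(rm)|\le C\tau\}$, which has volume $O(\tau)$. This gives the counting bound. For $C$ large, the same cubes give
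$$\mathcal E(\Lambda_s)\le r^{-3d}\operatorname{vol}\{(\eta_1,\eta_2,\eta_3)\in\mathcal S^3:\eta_1+\eta_2-\eta_3\in\mathcal S\}=r^{-3d}\int|\widehat{\mathbf 1_{\mathcal S}}|^4 .$$

No nonzero linear function is constant on an open piece of $\Sigma$. Otherwise, by analyticity, a compact component of $\Sigma$ would be open and closed in a hyperplane, which is impossible for $d\ge2$. So at each point of $\Sigma$, each such function has a nonzero derivative of some positive order in local coordinates. This property persists for nearby points, directions and levels.

Compactness and van der Corput's estimate [17, Ch. VIII, Prop. 5] now show that the measures $\varsigma$ of all levels near $E$ have Fourier transforms $O((1+|x|)^{-\gamma})$, uniformly, for some $\gamma>0$. By the coarea formula, $|\widehat{\mathbf 1_{\mathcal S}}(x)|\le C\tau(1+|x|)^{-\gamma}$. We split the integral at $|x|=X$ and use Plancherel's identity on the outer part:
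$$\int|\widehat{\mathbf 1_{\mathcal S}}|^4\le C\tau^4X^d+C\tau^3X^{-2\gamma}.$$
With $X=\tau^{-1/(2d)}$, we get $\mathcal E(\Lambda_s)\le Cr^{-3d}\tau^{3+\gamma'}$ for a fixed $\gamma'>0$. For $s=n^\delta$, this is $O(M^3n^{3\delta}(n^\delta/a)^{\gamma'})$, which proves (1) for small $\delta$.

**(b)** We use the divisor bound in its usual form: an ellipse whose equation has integer coefficients of size $n^{O(1)}$ contains $n^{o(1)}$ lattice points. Fixing $d-2$ coordinates shows that a centered sphere of radius $O(1/r)$ contains $\prec r^{2-d}$ lattice points. Fixing $d-3$ coordinates and eliminating one more shows that its intersection with an integer hyperplane, with coefficients of size $n^{O(1)}$, contains $\prec r^{3-d}$ points.

The set $\Lambda_s$ lies in boundedly many shells $\Lambda=\{k:x\le|k|^2\le x+H\}$, where $H=\lceil Cs/(ar^2)\rceil$. With $\tau=Hr^2$, each satisfies $|\Lambda|\prec\tau r^{-d}$. This is the counting bound.

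Let $j\in\mathbb Z^d$ satisfy $|j|\ge\tau^{2/3}/r$, and let $j_1$ be its largest coordinate in modulus. If $k\in\Lambda\cap(\Lambda+j)$, then $j\cdot k$ lies in a fixed interval of length $H$. By Dirichlet's theorem, there is $q\in\mathbb Z^d$ with $1\le q_1\le\tau^{-1/6}$ and $|q-q_1j/j_1|\le C\tau^{1/(6(d-1))}$. Hence $q\cdot k$ takes at most
$$C\big(1+\tau^{-1/6}H/|j|+\tau^{1/(6(d-1))}/r\big)\le C\tau^{1/(6d)}/r$$
values. Summing over these hyperplanes and the $O(H)$ spheres gives $|\Lambda\cap(\Lambda+j)|\prec\tau^{1+1/(6d)}r^{-d}$.

There are $O(1+\tau^2r^{-d})$ remaining vectors $j$, and $\sum_j|\Lambda\cap(\Lambda+j)|=|\Lambda|^2$. Therefore
$$\mathcal E(\Lambda)=\sum_j|\Lambda\cap(\Lambda+j)|^2\prec r^{-3d}\tau^{3+1/(6d)}.$$
The same bound holds for $\Lambda_s$, because $\mathcal E^{1/4}$ is monotone and subadditive. For $s=wn^\delta$, we have $\tau\prec n^\delta w^2/a$. Since $w^2/a\prec a^{-1}+r^2$ is bounded by a negative power of $n$, (1) follows for small $\delta$. ∎

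## Appendix B: Proof of Lemma 2

The argument applies to either $n$ or $n-1$ nodes.

**(a)** The Gram matrix of $(u_k)_{k\in\Lambda}$ is a sum of independent positive rank-one matrices of norm $|\Lambda|/n$. Its mean is $(1+O(1/n))I$. By the matrix Bernstein inequality [18], it differs from $I$ by $\prec(|\Lambda|/n)^{1/2}$ whenever $|\Lambda|\le n$. We apply this to $\Lambda_s$ and to $\Omega+\Omega$, which has $O(n/a)$ elements.

**(b)** Let $\chi$ be smooth, real and even, supported in $[-1,1]^d$ and equal to $1$ on $[-\frac12,\frac12]^d$. Let $\mathcal Y$ be the grid of mesh $1/J$ in $\mathbb T^d$, with $J=\lceil4K/r\rceil$, and put $\kappa=J^{-d}\sum_k\chi(rk/2K)e_k$. For $g=\sum_{k\in\Omega}b_ke_k$,
$$g(x)=\sum_{y\in\mathcal Y}g(y)\kappa(x-y),\qquad\sum_{y\in\mathcal Y}|g(y)|^2=J^d\|b\|^2 .$$
Put $\varrho(x)=(1+|x|/r)^{-d-1}$, where $|x|$ is the torus distance to $0$. Poisson summation gives $|\kappa|\le C\varrho^3$. Also $n\int\varrho\le Ca$ and $\sum_{y\in\mathcal Y}\varrho(x-y)\le C$.

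We have $(Nb)_i=n^{-1/2}\sum_yT_{iy}g(y)$, where
$$T_{iy}=\sum_{j\ne i}h(x_i-x_j)\kappa(x_j-y)-n\int h(x_i-x)\kappa(x-y)\,dx .$$
Bernstein's inequality, conditionally on $x_i$, gives $T_{iy}\prec\sqrt a\,\varrho(x_i-y)$. It also gives $\sum_i\varrho(x_i-y)\prec a$. By the Schur test, $\|T\|\prec a$, and so $\|N\|\prec a(J^d/n)^{1/2}\prec\sqrt a$.

For a kernel $G(x,x')$, let $G^\circ=G-\int G\,dx-\int G\,dx'+\iint G$. We apply this decomposition to $\bar e_k(x)h(x-x')e_l(x')$ in the entries of $U^*AU$. The integrated terms contribute $D+DW+WD$, up to an error $\prec a/n$ in norm. The remainder is the sesquilinear form
$$\sum_{y,y'\in\mathcal Y}\overline{\tilde g(y)}\,g(y')\,\frac1n\sum_{i\ne j}G^\circ_{yy'}(x_i,x_j),\qquad G_{yy'}(x,x')=\kappa(x-y)h(x-x')\kappa(x'-y').$$
The decay of $\kappa$ gives $|G^\circ_{yy'}(x,x')|\le C\varrho(y-y')\varrho_y(x)\varrho_y(x')$, where $\varrho_y=\varrho(\cdot-y)+r^d$.

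Expand the $2q$-th moment of the sum over $i\ne j$. A term vanishes unless each of its indices occurs at least twice. At most $2q$ distinct indices remain, and each contributes at most $C_qn\int\varrho_y\le C_q'a$. The sum is therefore $\prec a\varrho(y-y')$. The Schur test gives $\|Q\|\prec J^da/n\prec1$.

**(c)** The degree bound is Chernoff's inequality. Let $h_0=\sum_k\chi(rk/K)\hat h(k)e_k$, which is $h$ smoothed at scale $r/K$. For large $K$, we have $n\|h-h_0\|_1\le|E|a/4$, and $\|h-h_0\|_\infty\le C$.

The matrix $(h_0(x_i-x_j))$ is annihilated by $I-\Pi$. The norm in (c) is thus at most $1+\max_i\sum_j|h-h_0|(x_i-x_j)$. By Bernstein's inequality, this is overwhelmingly at most $|E|a/2$. ∎

## Appendix C: Proof of Lemma 3

**Step 1: a Fourier inequality.** If $g$ has frequencies in $\Lambda$, then
$$\|g\|_4^4\le9\,\mathcal E(\Lambda)^{1/3}\|g\|_2^4. \tag{3}$$
We prove this by splitting the kernel, as in the Stein–Tomas argument. Let $F=\sum_{k\in\Lambda}e_k$ and $t=\mathcal E(\Lambda)^{1/3}$, so that $\|F\|_4^4=t^3$. The function $F_1=F\mathbf 1\{|F|>t\}$ satisfies $\|F_1\|_1\le1$ and $\|F_1\|_2\le\sqrt t$. By Young's inequality, convolution with $F_1$ has norm at most $\sqrt t$ from $L^{4/3}$ to $L^4$.

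Convolution with $F-F_1$ has norm at most $t$ from $L^1$ to $L^\infty$, and at most $2$ on $L^2$. By interpolation, its norm from $L^{4/3}$ to $L^4$ is at most $\sqrt{2t}$. The projection $P$ onto the frequencies $\Lambda$ therefore satisfies $\|P\|_{2\to4}^2=\|P\|_{4/3\to4}\le3\sqrt t$, which is (3).

**Step 2: decay away from the level surface.** Write $\psi=Rf=Ub+\psi^\perp$, with $\Pi\psi^\perp=0$, and put $X=1+\|\psi\|$. By Lemma 2(a), $\|b\|\prec X$. Applying $I-\Pi$ to $(z-A)\psi=f$ and using Lemma 2(b),(c) gives
$$\|\psi^\perp\|\prec a^{-1}(\|f\|+\|Nb\|)\prec(w/a)^{1/2}X .$$
Applying $U^*$ instead gives
$$(z-D)b=Vb+U^*f+Qb+N^*\psi^\perp,\qquad V=DW+WD-zW. \tag{4}$$
The last two terms have norm $\prec\sqrt wX$. By Lemma 2(a) and (1), $\|P_sVP_s\|\prec\sqrt{sw}$ for $s\ge w$.

Fix $\gamma>0$ and let $s_j=2^jwn^\gamma$. Put $b_0=P_{s_0}b$ and $b_j=(P_{s_j}-P_{s_{j-1}})b$ for $j\ge1$. Only $O(\log n)$ of these vectors are nonzero. Let $Y=\max_{j\ge1}(s_j/w)^{1/2}\|b_j\|$.

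For $j\ge1$, we have $|z-\alpha_k|\ge s_j/4$ on the support of $b_j$. Hence (4) yields
$$s_j\|b_j\|\prec\sqrt{s_jw}\,X+\sum_{l>j}\sqrt{s_lw}\,\|b_l\|\prec\sqrt{s_jw}\,X+wY .$$
Thus $Y\prec X+n^{-\gamma/2}Y$, and so $Y\prec X$. It follows that
$$|\langle f,\psi\rangle|\le\sum_j\|P_{s_j}U^*f\|\,\|b_j\|+\|f\|\,\|\psi^\perp\|\prec wn^{\gamma/2}X .$$
Since $(\operatorname{Im}z)\|\psi\|^2=|\operatorname{Im}\langle f,\psi\rangle|$, we obtain $X\prec n^{\gamma/2}$. As $\gamma$ is arbitrary, the first two claims follow.

**Step 3: the fourth moment.** Take $\gamma=\delta$. For $j\ge1$,
$$\|Ub_j\|_4^4\le\|Ub_j\|_\infty^2\|Ub_j\|^2\prec\frac{|\Lambda_{s_j}|}n\|b_j\|^4\prec n^{-\delta}\frac{w^2}{a^2}.$$
Let $g$ have coefficients $b_0$. Lemma 2(a) applied to $g^2$, together with (3) and (1), gives
$$\|Ub_0\|_4^4\prec n^{-1}\|g\|_4^4\prec n^{-\delta/3}w^2/a^2 .$$

Finally, $z\psi=f+AUb+A\psi^\perp$ and $|z|\asymp a$. The degree bound gives $\|A\|_{2\to2},\|A\|_{4\to4}\le2a$ and $\|A\|_{2\to\infty}\le\sqrt{2a}$. In particular, $\|A\psi^\perp\|_4^4\le8a^3\|\psi^\perp\|^4\prec aw^2$. Therefore $\|\psi\|_4^4\prec(n^{-\delta/3}+a^{-1})w^2/a^2$. ∎

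## Appendix D: Proof of Lemma 4

A prime denotes deletion of $x_1$. Let $\mathbf h=(h(x_j-x_1))_{j\ge2}$. The Schur complement formula gives, for every vector $f$,
$$\frac1{R_{11}}=z-\mathbf h^TR'\mathbf h,\qquad\frac{(Rf)_1}{R_{11}}=f_1+\mathbf h^TR'f'. \tag{5}$$
It also shows that deleting node $j$ changes $\tilde f^TRf$ by
$$Z_j=(R\tilde f)_j(Rf)_j/R_{jj}. \tag{6}$$
By (5) and the degree bound, $1/R_{jj}\prec a$ for all $j$. The same holds for $R'$.

The vectors $wu_k$ are admissible. The vector $\mathbf h$ is admissible for $R'$, because each entry of $U'^*\mathbf h$ is $\prec a/\sqrt n$. Thus (5) and Lemma 3 give $\omega-z\prec w$. Since $\mathbf h$ is real, $\operatorname{Im}\omega\ge\operatorname{Im}z$.

**Concentration.** Let $F$ be a function of independent variables $x_j$, and suppose that $F-Z_j$ does not depend on $x_j$. The martingale differences of $F$ are $\mathbb E[Z_j|\mathcal F_j]-\mathbb E[Z_j|\mathcal F_{j-1}]$. Burkholder's inequality and Stein's inequality for conditional expectations [19, Ch. IV] give, for $2\le q<\infty$,
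$$\|F-\mathbb EF\|_{L^q}\le C_q\Big\|\Big(\sum_j|Z_j|^2\Big)^{1/2}\Big\|_{L^q}.$$
For admissible $f,\tilde f$, (6) and Lemma 3 give $\sum_j|Z_j|^2\prec n^{-2c}w^2$. Taking $f=wu_m$ and $\tilde f=w\bar u_m$, we obtain
$$\langle u_m,Ru_m\rangle-\mathbb E\langle u_m,Ru_m\rangle\prec n^{-c}/w. \tag{7}$$

Now let $f$ be admissible for $R'$, with $f_j$ a fixed function of $x_j-x_1$. By translation invariance, the conditional mean of $\mathbf h^TR'f$ given $x_1$ is constant. The same argument, with $x_1$ frozen, gives
$$\mathbf h^TR'f-\mathbb E\,\mathbf h^TR'f\prec n^{-c}w,\qquad\text{in particular}\qquad 1/R_{11}-\omega\prec n^{-c}w. \tag{8}$$

**The mean.** Let $g_k=\mathbb E\langle u_k,Ru_k\rangle$ and $g_k'=\mathbb E\langle u_k',R'u_k'\rangle$. By exchangeability,
$$n\,\mathbb E\big[\bar u_k(1)(Ru_k)_1\big]=g_k,\qquad n\,\mathbb E|(Ru_k)_1|^2\le(\operatorname{Im}z)^{-2}.$$
We take $f=u_k$ in (5), multiply by $n\bar u_k(1)$ and average. On the left we use (8), and on the right we integrate first over $x_1$. This gives
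$$\omega g_k-1-\alpha_kg_k'\prec n^{-c}.$$
By (6), $g_k-g_k'\prec a/(nw^2)=1/(aM)$. Moreover, $M\ge n^{\delta/3}$, because the energy in (1) is at least $1$. Hence, uniformly in $k\in\mathbb Z^d$,
$$(\omega-\alpha_k)g_k'-1\prec n^{-c}. \tag{9}$$
Together with (7), this proves the last claim of the lemma.

Integrating over $x_1$ and expanding $h*h$ in its Fourier series gives
$$z-\omega=\mathbb E\,\mathbf h^TR'\mathbf h=\frac1n\sum_k\alpha_k^2g_k'.$$
By (9), it remains to show that $n^{-1}\sum_k\alpha_k^2/|\omega-\alpha_k|\prec w$. Outside $\Omega$, the denominators are of order $a$, so these terms contribute $O(1)$. Inside $\Omega$, we have $w+|\alpha_k-\alpha_m|\prec|\omega-\alpha_k|$. These terms contribute $\prec(a^2/n)\sum_s|\Lambda_s|/s\prec w$, where $s$ runs over $O(\log n)$ dyadic multiples of $w$. ∎

## Appendix E: Proof of Theorem 1

The upper bound on $a$ is equivalent to $ar\to0$.

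**Step 1: evaluation of $S$.** Let $t_0$ be the left end of $\mathcal I$. For $t\in\mathcal I$, put
$$F_n(t)=r^d\,\#\{k:t_0<\varphi(rk)\le t\},\qquad F(t)=\operatorname{vol}\{t_0<\varphi\le t\}.$$
The function $F$ is smooth, and $F'(E)=\varsigma(\Sigma)$. Covering the level surfaces by cubes of side $r$ gives $|F_n-F|\le Cr$.

We claim that if $\omega/a\to E$ and $\operatorname{Im}\omega>0$, then for any constants $c_n$,
$$S(\omega)=\Delta-i\Gamma+o(1)+O\Big(\int_{\mathcal I}\frac{|F_n(t)-F(t)-c_n|}{|\omega/a-t|^2}\,dt\Big). \tag{10}$$
Indeed, $S(\omega)=\theta r^d\sum_k\varphi(rk)^2/(\omega/a-\varphi(rk))$. We split the sum using a smooth cutoff in $\varphi(rk)$, supported in $\mathcal I$ and equal to $1$ near $E$.

The outer part is a convergent Riemann sum, whose tails are controlled by $r^d\sum_k\varphi(rk)^2=\int\varphi^2$. The inner part is an integral against $dF_n$. Integration by parts replaces $dF_n$ by $dF$, at the cost of the last term in (10). The Sokhotski–Plemelj formula then gives the limit $\Delta-i\Gamma$. This argument does not use $ar\to0$.

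By passing to subsequences, it suffices to treat the next two cases.

**Step 2: $a\ge n^{1/(4d+2)}$.** We apply Lemmas 1(a) and 4 with $w=1$. The last term in (10) is $O(ar/\operatorname{Im}\omega)=o(1)$. Hence $\omega-\alpha_m\to\zeta-\Delta+i\Gamma$, and
$$\int\frac{d\sigma_n(x)}{\zeta-x}\to\frac1{\zeta-\Delta+i\Gamma}$$
in probability. The right side is the Stieltjes transform of the law in (2).

**Step 3: $a<n^{1/(4d+2)}$.** We compare the graph with a smaller one. It suffices to prove convergence of the characteristic function $e^{-it\alpha_m}\langle u_m,e^{itA}u_m\rangle$ for each fixed $t\ne0$.

Cut the torus into $J^d$ cubes of side $1/J\asymp a^3r$. In the present range, $J\to\infty$. Let $A^\circ$ be obtained from $A$ by removing the edges between different cubes. Let $T$ be the Taylor polynomial of $e^{itx}$ of degree $L-1$, where $L=\lceil a^2\rceil$.

In any graph, the number of walks of length $2L$ is at most $\sum_i\deg(i)^{2L}$ [20]. Also, $\mathbb E\deg(1)^{2L}\le(2L)!\,s^{-2L}\exp(ae^s)$ for $s>0$. With $s=4|t|$, these bounds give
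$$\mathbb E\|(e^{itA}-T(A))u_m\|^2\le\frac{t^{2L}}{L!^2}\,\mathbb E\deg(1)^{2L}\le4^{-L}\exp(ae^{4|t|})\to0 .$$
The same holds for $A^\circ$. The vectors $T(A)u_m$ and $T(A^\circ)u_m$ agree at all nodes farther than $Lr$ from the faces. The other nodes form an expected fraction $O(1/a)$. Therefore $\langle u_m,(e^{itA}-e^{itA^\circ})u_m\rangle\to0$ in probability.

The amplitude for $A^\circ$ is the average of the normalized amplitudes of the cubes, weighted by their numbers of nodes. Each of these has modulus at most $1$ and is unchanged by translating the cube. The node counts concentrate, so equal weights may be used.

The nodes in any two cubes are within total variation distance $O(J^{-d})$ of a Poisson process. A second moment computation then gives
$$\langle u_m,e^{itA}u_m\rangle-\bar Z\to0\quad\text{in probability}, \tag{11}$$
where $\bar Z$ is the mean amplitude of one cube with Poisson nodes. By scaling, $\bar Z$ depends only on $nJ^{-d}$, $rJ$ and $m/J$.

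Define a second RGG by $J_*=\lceil a\rceil$, $r_*=rJ/J_*$ and $n_*=\lfloor n(J_*/J)^d\rfloor$. Let $m_*$ be an integer vector nearest to $mJ_*/J$. Then $r_*\asymp a^{-4}$, $n_*\asymp a^{4d+1}$, $a_*=a+o(1)$ and $r_*m_*=rm+O(r_*)$. So Step 2 applies to this graph, and $a_*\varphi(r_*m_*)-\alpha_m\to0$.

Relation (11) also holds for this graph, with $J_*^d$ cubes. Of the three parameters of $\bar Z$, the second is unchanged and the other two change by $O(1/J_*)$. Hence $\bar Z_*-\bar Z\to0$, and the two characteristic functions have the same limit. ∎

## Appendix F: Proof of Theorem 2

We take $w=1$ and enlarge $K$ so that $\Theta$ is supported in $[-K,K]^d$. Let $\sigma$ be the law in (2). For a bounded continuous function $F$, put $c_k(F)=\langle u_k,F(A-\alpha_m)u_m\rangle$. We show that
$$\mathbb E\sum_k\Theta(rk)\overline{c_k(\tilde F)}c_k(F)\to\Theta(\xi)\overline{\sigma(\tilde F)}\sigma(F)+\bar\varsigma(\Theta)\Big[\sigma(\overline{\tilde F}F)-\overline{\sigma(\tilde F)}\sigma(F)\Big] \tag{12}$$
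for $F=1/(\zeta-x)$ and $\tilde F=1/(\tilde\zeta-x)$, with $\zeta,\tilde\zeta$ in the upper half-plane.

This suffices. By Lemma 2(a) and Theorem 1, the left side is asymptotically at most $C\|F\|_{L^2(\sigma)}\|\tilde F\|_{L^2(\sigma)}$ in modulus, for all bounded continuous $F,\tilde F$. By uniqueness of Laplace transforms, the closed span of these resolvents in $L^2(\sigma)$ contains $e^{-itx}$ for $t\ge0$.

Tildes now refer to $\tilde\zeta$, and primes to deletion of $x_1$. Put $\psi=Ru_m$, $c_k=\langle u_k,\psi\rangle$ and $\beta_k=\Theta(rk)/(\omega-\alpha_k)$. Then $\beta_k=O(1)$ and $\sum_k|\beta_k|^2=O(n/a^2)$. We evaluate
$$\mathcal J=\mathbb E\sum_k\beta_k\overline{\tilde c_k}\;n\bar u_k(1)\,\psi_1/R_{11}$$
in two ways. First, (8) and exchangeability give
$$\mathcal J=\omega\,\mathbb E\sum_k\beta_k\overline{\tilde c_k}c_k+o(1). \tag{13}$$

Second, (5) and (6) give $\tilde c_k=\tilde c_k'+\tilde\psi_1(\bar u_k(1)+\mathbf h^T\tilde R'\bar u_k')$. In the term containing $\tilde c_k'$, we use (5) for $\psi_1/R_{11}$ and integrate over $x_1$. We obtain
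$$\mathcal J=\mathbb E\sum_k\beta_k\overline{\tilde c_k'}\,(\delta_{km}+\alpha_kc_k')+\mathbb E\big[n\overline{\tilde\psi_1}\psi_1\,Y/R_{11}\big], \tag{14}$$
where
$$Y=\sum_k\beta_k\Big(\frac1n+\overline{u_k(1)\,\mathbf h^T\tilde R'\bar u_k'}\Big).$$
Lemma 3 gives $\|(c_k-c_k')_{k\in\Omega}\|\prec|\psi_1|$, and likewise with tildes. Since $\mathbb E|\psi_1|^2=O(1/n)$, dropping the primes in the first term of (14) costs $\prec a/\sqrt n\le n^{-1/6}$.

The vector $f=a\sum_k\bar\beta_ku_k(1)\bar u_k'$ has norm $\prec1$, so it is admissible. By (8), $a(Y-\mathbb EY)\prec n^{-c}$. By (9),
$$\omega\,\mathbb EY=\frac{\omega\overline{\tilde\omega}}n\sum_k\frac{\Theta(rk)}{(\omega-\alpha_k)(\overline{\tilde\omega}-\alpha_k)}+o(1)=\frac{2i\Gamma\,\bar\varsigma(\Theta)}{\omega-\overline{\tilde\omega}}+o(1).$$
For the last equality, note that the denominators vary by a factor $1+O(ar)$ over a cube of side $r$. We may thus replace the sum by an integral and apply the coarea formula and the residue theorem.

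Also, $n\,\mathbb E[\overline{\tilde\psi_1}\psi_1]=\mathbb E\langle\tilde\psi,\psi\rangle\to\sigma(\overline{\tilde F}F)$. Comparing (13) and (14), the left side of (12) equals
$$\Theta(\xi)\overline{\sigma(\tilde F)}\sigma(F)+\bar\varsigma(\Theta)\,\sigma(\overline{\tilde F}F)\,\frac{2i\Gamma}{\zeta-\overline{\tilde\zeta}+2i\Gamma}+o(1).$$
This is the right side of (12), because $\sigma(F)=1/(\zeta-\Delta+i\Gamma)$ and $\overline{\tilde F}F=(\overline{\tilde F}-F)/(\zeta-\overline{\tilde\zeta})$. ∎

## Appendix G: Proof of Theorem 3

Note that $ar^2\asymp(an^{-2/(d+2)})^{(d+2)/d}$. Let $\mathcal P(x)=\#\{k:|k|^2\le x\}-\theta x^{d/2}$. We use the following classical facts [21], [22].

- For $d\ge5$, $\mathcal P(x)=O(x^{d/2-1})$ and $\rho_k\asymp|k|^{d-2}$ for $k\ne0$.
- For $d=4$, $\mathcal P(x)=O(x\log x)$.
- For $d=3$, $\int_0^X\mathcal P^2=O(X^2\log X)$.

The set $\{\varphi\in\mathcal I\}$ is a finite union of annuli. On the $\nu$-th annulus, $|\eta|^2=y_\nu(\varphi(\eta))$ for a diffeomorphism $y_\nu$. For suitable $c_n$ and almost every $t\in\mathcal I$,
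$$F_n(t)-F(t)-c_n=r^d\sum_\nu\pm\mathcal P\big(y_\nu(t)/r^2\big).$$
For $d=3,4$, the norm of this function in $L^1(\mathcal I)$ is $\prec r^2$. For $d\ge5$, it is uniformly $O(r^2)$, so (10) becomes
$$S(\omega)=\Delta-i\Gamma+o(1)+O(ar^2/\operatorname{Im}\omega). \tag{15}$$

**(a)** By Theorem 1, we may assume $a\ge n^{1/(4d+2)}$. Then $w=1$ is good by Lemma 1(b). As in Step 2 of Appendix E, it suffices to show that $S(\omega)\to\Delta-i\Gamma$. For $d\ge5$, this follows from (15).

For $d=3,4$, the bounds on $\omega$ in Lemma 4 show that the last term of (10) is $\prec\epsilon(m)$, where
$$\epsilon(k)=\int_{\mathcal I}\frac{|F_n(t)-F(t)-c_n|}{(a^{-1}+|t-\varphi(rk)|)^2}\,dt .$$
By the count in Appendix A, each subinterval of $\mathcal I$ of length $1/a$ contains $\varphi(rk)$ for $\prec r^{-d}/a$ vectors $k$. The sum of $\epsilon(k)$ over $\varphi(rk)\in\mathcal I$ is therefore $\prec r^{-d}ar^2\prec r^{-d}n^{-\varepsilon}$. By Markov's inequality, $\epsilon(k)\le n^{-\varepsilon/2}$ for all but $O(r^{-d}/\log n)$ of these vectors. This proves (a).

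**(b)** For $d\ge5$, we have $w^2\asymp ar^2$. For $d=3,4$, we discard the vectors $m\in\Omega$ with $\rho_m<r^{2-d}/\log n$. They lie on $O(r^{-2})$ spheres, so there are $O(r^{-d}/\log n)$ of them. For the remaining vectors, $w^2=n^{o(1)}ar^2$. In both cases, $w\to\infty$ and $w$ is good.

Separating the terms with $|k|=|m|$, we write
$$S(\omega)=\frac{w^2}{\omega-\alpha_m}+S_1(\omega).$$
Since $\Sigma$ is one sphere, every other $k$ satisfies $|\alpha_k-\alpha_m|\ge c_0ar^2$ for a fixed $c_0>0$. We claim that $S_1(\omega)=o(w)$.

For $d=3,4$, Lemma 4 gives $|\omega-\alpha_m|=o(ar^2)$. Summing the bound of Lemma 1(b) over dyadic $s\ge c_0ar^2$ gives $S_1(\omega)\prec1$. This suffices, since $w$ is at least a positive power of $n$.

For $d\ge5$, (15) gives $S(\omega)=O(w)$, so Lemma 4 gives $|\omega-\alpha_m|=O(w)=o(ar^2)$. At $\omega_0=\alpha_m+iar^2$, (15) gives $S_1(\omega_0)=O(1)$. The bound on $\rho_k$ gives $|\Lambda_s|\le C(s+ar^2)n/a^2$. A dyadic summation then yields
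$$|S_1(\omega)-S_1(\omega_0)|\le\frac{Car^2}n\sum_{|k|\ne|m|}\frac{\alpha_k^2}{|\alpha_k-\alpha_m|^2}=O(1),$$
which proves the claim.

By Lemma 4, $y=(\omega-\alpha_m)/w$ satisfies $y+1/y=\zeta+o(1)$ and $\operatorname{Im}y\ge\operatorname{Im}\zeta$. The equation $y+1/y=\zeta$ has exactly one root in the upper half-plane. Consequently, in probability,
$$\int\frac{d\sigma_n(x)}{\zeta-x/w}=w\langle u_m,Ru_m\rangle\to\frac{\zeta-\sqrt{\zeta^2-4}}2,$$
with the branch $\sqrt{\zeta^2-4}\sim\zeta$ at infinity. This is the Stieltjes transform of the semicircle law on $[-2,2]$. ∎
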